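# Duality in robust optimization: Primal worst equals dual best by bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Ben-Tal showed that the dual of the robust counterpart of an uncertain convex program has the same value as the optimistic counterpart of its dual, when the functions are concave (and upper semicontinuous) in parameters that range over finite-dimensional convex compact sets. We give a short proof that invokes no minimax or separation theorem. If the uncertainty set is cut in two, one half is as bad as the whole, and repeated halving leaves the single scenario that the dual needs.

*Keywords:* Robust optimization; Optimistic counterpart; Minimax theorem; Bisection

## 1. Introduction

Let an uncertain convex program be given in the form

$$
(\mathrm P)\qquad \min_{\mathbf x\in\mathbb R^n}\ \{g(\mathbf x;\mathbf u):\ f_i(\mathbf x;\mathbf v_i)\le 0,\ i=1,\dots,m\}.
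$$

The functions $g,f_i$ are real valued and convex in $\mathbf x$. The parameters $\mathbf u,\mathbf v_i$ belong to nonempty convex compact sets $\mathcal U\subseteq\mathbb R^p$, $\mathcal V_i\subseteq\mathbb R^{q_i}$. We call $\mathbf w=(\mathbf u,\mathbf v_1,\dots,\mathbf v_m)$ a *scenario* and write, for $\boldsymbol\lambda\ge\mathbf 0$,

$$
\mathcal W=\mathcal U\times\mathcal V_1\times\dots\times\mathcal V_m,\qquad
L_{\boldsymbol\lambda}(\mathbf x,\mathbf w)=g(\mathbf x;\mathbf u)+\sum_{i=1}^m\lambda_if_i(\mathbf x;\mathbf v_i). \tag{1.1}
$$

The *robust counterpart* [2] of (P) is

$$
(\text{R-P})\qquad \inf_{\mathbf x}\ \{G(\mathbf x):\ F_i(\mathbf x)\le0,\ i=1,\dots,m\},
$$

where $G(\mathbf x)=\sup_{\mathbf u\in\mathcal U}g(\mathbf x;\mathbf u)$ and $F_i(\mathbf x)=\sup_{\mathbf v_i\in\mathcal V_i}f_i(\mathbf x;\mathbf v_i)$ are assumed finite, as in [1]. Since $\mathcal W$ is a product, $G(\mathbf x)+\sum_i\lambda_iF_i(\mathbf x)=\sup_{\mathbf w\in\mathcal W}L_{\boldsymbol\lambda}(\mathbf x,\mathbf w)$. The Lagrangian dual of (R-P) is therefore

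$$
(\text{DR-P})\qquad \sup_{\boldsymbol\lambda\ge\mathbf 0}\ \inf_{\mathbf x}\ \sup_{\mathbf w\in\mathcal W}L_{\boldsymbol\lambda}(\mathbf x,\mathbf w).
$$

Dualizing (P) first and then selecting the most favorable scenario gives the *optimistic counterpart* of the dual,

$$
(\text{OD-P})\qquad \sup_{\boldsymbol\lambda\ge\mathbf 0}\ \sup_{\mathbf w\in\mathcal W}\ \inf_{\mathbf x}L_{\boldsymbol\lambda}(\mathbf x,\mathbf w).
$$

Beck and Ben-Tal [1, Theorem 4.1] proved that these two problems have the same value when $g,f_i$ are concave in the parameters, with continuity understood. Under Slater's condition this is also the value of (R-P), whence their phrase "primal worst equals dual best". Extensions appear in [7,17].

The argument in [1] leaves the work to two cited results: strong Lagrangian duality, and the minimax theorem [14, Corollary 37.3.2], which [14] obtains from the theory of conjugate saddle functions. The minimax theorem [6,11,15] also has more elementary proofs. One can pass to finitely many decisions and apply a separation theorem [3]. One can add a strictly convex term, follow the unique minimizer, and then remove the perturbation [9]. One can also argue by connectedness, as do Wu [16], Joó [8], Komiya [12] and Kindler [10]. Recent treatments include [4,13].

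This note proves the theorem of [1] by bisecting the uncertainty set. Section 2 contains all the work: a lemma about two line segments, followed by a nested sets argument. The use of connectedness is taken from the authors just named, and the minimax equality we reach is classical. The contribution is the route by bisection, which to our knowledge is new; Remark 2.1 compares it with the closest earlier proofs. Section 3 reads off the linear programming case. Section 4, which does not depend on Section 3, gives the general theorem and obtains strong duality from the same argument.

## 2. The robust value

In this section $X\subseteq\mathbb R^n$ is any nonempty convex set, $\mathcal W\subseteq\mathbb R^d$ is any nonempty convex compact set, and $L:X\times\mathcal W\to\mathbb R$. The *robust value* of a nonempty set $\mathcal K\subseteq\mathcal W$ is the extended real number

$$
r(\mathcal K)=\inf_{\mathbf x\in X}\ \sup_{\mathbf w\in\mathcal K}L(\mathbf x,\mathbf w).
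$$

Enlarging $\mathcal K$ cannot decrease $r(\mathcal K)$. We will use the following assumption.

**(A)** $L$ is convex and lower semicontinuous in $\mathbf x$ for each $\mathbf w$, and concave and upper semicontinuous in $\mathbf w$ for each $\mathbf x$.

Recall that a line segment is connected: it is not the union of two disjoint nonempty closed subsets.

**Lemma 2.1.** *Assume (A). If $\mathcal K_1,\mathcal K_2\subseteq\mathcal W$ are nonempty closed sets whose union $\mathcal K$ is convex, then*

$$
r(\mathcal K)=\max\{r(\mathcal K_1),r(\mathcal K_2)\}.
$$

**Proof.** Otherwise there is a real $\alpha$ with $\max\{r(\mathcal K_1),r(\mathcal K_2)\}<\alpha<r(\mathcal K)$. The sets

$$
S_j=\{\mathbf x\in X:\ L(\mathbf x,\mathbf w)\le\alpha\ \text{ for all }\mathbf w\in\mathcal K_j\},\qquad j=1,2,
$$

are closed in $X$ by lower semicontinuity, nonempty because $r(\mathcal K_j)<\alpha$, and disjoint because $r(\mathcal K)>\alpha$. Pick $\mathbf x_j\in S_j$.

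By connectedness, the segment $[\mathbf x_1,\mathbf x_2]$ contains a point $\mathbf x$ in *neither* $S_1$ nor $S_2$. Thus there are $\mathbf w_j\in\mathcal K_j$ with $L(\mathbf x,\mathbf w_j)>\alpha$ for $j=1,2$. The segment $[\mathbf w_1,\mathbf w_2]$ lies in $\mathcal K_1\cup\mathcal K_2$, so by connectedness it contains a point $\mathbf w$ in *both* $\mathcal K_1$ and $\mathcal K_2$. Concavity and convexity now give

$$
\alpha<\min_{j=1,2}L(\mathbf x,\mathbf w_j)\le L(\mathbf x,\mathbf w)\le\max_{j=1,2}L(\mathbf x_j,\mathbf w)\le\alpha, \tag{2.1}
$$

a contradiction. □

We may therefore discard half of the uncertainty set, as often as we like, without changing the robust value.

**Theorem 2.1.** *Assume (A). Then $r(\{\mathbf w^*\})=r(\mathcal W)$ for some $\mathbf w^*\in\mathcal W$.*

**Proof.** Cut $\mathcal W$ into two closed halves at the midpoint of the range of its first coordinate. Both halves are nonempty, convex and compact, and by Lemma 2.1 one of them has robust value $r(\mathcal W)$. Keep that half and repeat, taking the $d$ coordinates in cyclic order. The range of each coordinate is at least halved every $d$ steps, so the resulting nested compact sets $\mathcal W_k$ shrink to a point $\mathbf w^*$. For every $\mathbf x\in X$, upper semicontinuity at $\mathbf w^*$ gives

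$$
r(\mathcal W)=\lim_{k\to\infty}r(\mathcal W_k)\le\lim_{k\to\infty}\ \sup_{\mathbf w\in\mathcal W_k}L(\mathbf x,\mathbf w)\le L(\mathbf x,\mathbf w^*).
$$

Taking the infimum over $\mathbf x$, we get $r(\mathcal W)\le r(\{\mathbf w^*\})\le r(\mathcal W)$. □

**Remark 2.1.** The closest earlier proofs are those by connectedness, of which Komiya's [12] is a standard version. It has three stages: a lemma that merges two decisions into one, an induction that merges any finite number of decisions, and a reduction to finitely many decisions by compactness. In the first stage the two pieces of $\mathcal W$ are level sets of $L$. One sorts the intermediate decisions according to which piece contains their own level set, and then proves that both classes are closed, using a second level and a sequence argument.

Choosing the pieces *before* the decisions saves work twice. The relevant sets of decisions become the robust feasible sets $S_j$, which are closed as intersections of closed sets. Moreover, the cuts are ours to choose, so they can be made to shrink $\mathcal W$ to a point, and this one step replaces the second and third stages. In comparison with [3,9], there is no separation theorem to establish and no perturbation to remove. Bisection does use the finite dimension of $\mathcal W$, which is part of the model (P).

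Lemma 2.1 is also related to an identity from the theory of valuations [5, Lemma 3.7]: if two closed coercive convex functions have a convex pointwise minimum, then the infimum of their maximum is the larger of their infima.

**Remark 2.2.** Convexity and concavity of $L$ enter only in (2.1), where quasiconvexity and quasiconcavity suffice. The same lines thus prove Sion's theorem [15] in finite dimensions.

## 3. Robust linear programming

Consider the problem

$$
(\mathrm{LP})\qquad \max\ \{\mathbf c^{\mathrm T}\mathbf x:\ \mathbf a_i^{\mathrm T}\mathbf x\le b_i,\ i=1,\dots,m,\ \ \mathbf x\ge\mathbf 0\},
$$

in which each $\mathbf a_i$ ranges over an uncertainty set $\mathcal U_i\subseteq\mathbb R^n$. Its robust counterpart has the constraints $\sigma_i(\mathbf x)\le b_i$, where $\sigma_i(\mathbf x)=\max_{\mathbf a_i\in\mathcal U_i}\mathbf a_i^{\mathrm T}\mathbf x$.

**Theorem 3.1** ([1, Theorem 3.1]). *If the sets $\mathcal U_i$ are nonempty, convex and compact, then the Lagrangian dual of the robust counterpart of (LP) is the optimistic counterpart of the dual of (LP), namely*

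$$
\inf\Big\{\mathbf b^{\mathrm T}\mathbf y:\ \mathbf y\ge\mathbf 0,\ \ \sum_{i=1}^m y_i\mathbf a_i\ge\mathbf c\ \text{ for some }\mathbf a_1\in\mathcal U_1,\dots,\mathbf a_m\in\mathcal U_m\Big\}. \tag{3.1}
$$

**Proof.** Fix $\mathbf y\ge\mathbf 0$. Take $X=\mathbb R^n_+$, $\mathcal W=\mathcal U_1\times\dots\times\mathcal U_m$ and $L(\mathbf x,\mathbf w)=(\sum_iy_i\mathbf a_i-\mathbf c)^{\mathrm T}\mathbf x$ for $\mathbf w=(\mathbf a_1,\dots,\mathbf a_m)$. The dual objective at $\mathbf y$ is

$$
\sup_{\mathbf x\ge\mathbf 0}\Big\{\mathbf c^{\mathrm T}\mathbf x-\sum_{i=1}^m y_i(\sigma_i(\mathbf x)-b_i)\Big\}=\mathbf b^{\mathrm T}\mathbf y-r(\mathcal W).
$$

The value $r(\{\mathbf w\})$ is $0$ if $\sum_iy_i\mathbf a_i\ge\mathbf c$ and $-\infty$ otherwise. By Theorem 2.1, $r(\mathcal W)=\max_{\mathbf w\in\mathcal W}r(\{\mathbf w\})$. Hence the dual objective equals $\mathbf b^{\mathrm T}\mathbf y$ if $\mathbf y$ is feasible for (3.1), and $+\infty$ otherwise. □

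## 4. General convex programs

We return to (P), with $\mathcal W$ and $L_{\boldsymbol\lambda}$ as in (1.1). We use the fact that a finite convex function on an open convex set is continuous [14, Theorem 10.1]. The main theorem needs no constraint qualification, and the values in it may be infinite.

**Theorem 4.1** ([1, Theorem 4.1]). *For the uncertain convex program (P),*

$$
\mathrm{val}(\text{OD-P})\le\mathrm{val}(\text{DR-P}). \tag{4.1}
$$

*If, for every $\mathbf x$, the functions $g(\mathbf x;\cdot)$ and $f_i(\mathbf x;\cdot)$ are concave and upper semicontinuous on $\mathcal U$ and $\mathcal V_i$, then*

$$
\mathrm{val}(\text{OD-P})=\mathrm{val}(\text{DR-P}). \tag{4.2}
$$

**Proof.** Fix $\boldsymbol\lambda\ge\mathbf 0$ and take $X=\mathbb R^n$, $L=L_{\boldsymbol\lambda}$. At $\boldsymbol\lambda$, the objective of (OD-P) is $\sup_{\mathbf w\in\mathcal W}r(\{\mathbf w\})$ and that of (DR-P) is $r(\mathcal W)$. The first is at most the second because $r$ is monotone. Under the additional hypothesis $L$ satisfies (A), so the two are equal by Theorem 2.1. Now take the supremum over $\boldsymbol\lambda$. □

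**Remark 4.1.** Semicontinuity is not written in the statement in [1], but it is no added restriction. It is automatic when the functions are finite and concave on the parameter spaces $\mathbb R^p,\mathbb R^{q_i}$, or on open convex neighborhoods of the uncertainty sets. If they are given only on the uncertainty sets, then the minimax theorem cited in [1] requires continuity, and Example 4.2 shows that (4.2) can fail without semicontinuity.

To pass from (DR-P) to (R-P), Beck and Ben-Tal cite strong duality. Bisecting the simplex of multipliers supplies this step too, with the customary normalization by a Slater point.

**Corollary 4.1** ([1, Eq. (4.4)]). *Suppose that $g,f_i$ are concave and upper semicontinuous in the parameters, that (R-P) is bounded below, and that some $\bar{\mathbf x}$ satisfies $F_i(\bar{\mathbf x})<0$ for all $i$. Then*

$$
\mathrm{val}(\text{R-P})=\mathrm{val}(\text{DR-P})=\mathrm{val}(\text{OD-P}).
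$$

**Proof.** Let $\gamma=\mathrm{val}(\text{R-P})$, a finite number. For $\boldsymbol\lambda\ge\mathbf 0$ we have $G+\sum_i\lambda_iF_i\le G$ on the feasible set of (R-P), so $\mathrm{val}(\text{DR-P})\le\gamma$.

For $\mathbf x\in\mathbb R^n$ and $\boldsymbol\mu$ in the unit simplex $\Delta\subseteq\mathbb R^{m+1}$, put

$$
L(\mathbf x,\boldsymbol\mu)=\mu_0\,(G(\mathbf x)-\gamma)+\sum_{i=1}^m\mu_iF_i(\mathbf x).
$$

Since $G,F_i$ are finite and convex, (A) holds. Every $\mathbf x$ has $G(\mathbf x)\ge\gamma$ or some $F_i(\mathbf x)>0$, so $r(\Delta)\ge0$. Theorem 2.1 gives $\boldsymbol\mu^*\in\Delta$ with $L(\mathbf x,\boldsymbol\mu^*)\ge0$ for all $\mathbf x$. Taking $\mathbf x=\bar{\mathbf x}$ shows that $\mu_0^*>0$. With $\lambda_i=\mu_i^*/\mu_0^*$ we obtain $G+\sum_i\lambda_iF_i\ge\gamma$ on $\mathbb R^n$. Hence $\mathrm{val}(\text{DR-P})=\gamma$, and (4.2) completes the proof. □

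We close with two examples. The first shows that the halving step needs concavity, and the second that the limit step needs semicontinuity. Both carry the trivial constraint $f_1\equiv-1$, so Slater's condition holds and $\lambda=0$ is optimal in both duals. Robust values refer to $L=g$ and $X=\mathbb R$.

**Example 4.1.** The scalar least squares instance in [1, Example 4.2] has $g(x;u)=|ux+2|$ and $\mathcal U=[1,3]$. This function is not concave in $u$. Against an interval $[s,t]\subseteq\mathcal U$ the best decision is $x=-4/(s+t)$, and

$$
r([s,t])=\frac{2(t-s)}{t+s}.
$$

Thus $r([1,3])=1$, while $r([1,2])=2/3$ and $r([2,3])=2/5$. Value is lost at the first cut, and indeed $\mathrm{val}(\text{OD-P})=0<1=\mathrm{val}(\text{DR-P})$. □

**Example 4.2.** Let $\mathcal U=[0,1]$ and

$$
g(x;u)=\begin{cases}ux-u\ln u,&0<u\le1,\\ -1,&u=0.\end{cases}
$$

This function is affine in $x$ and concave in $u$, but it is not upper semicontinuous at $u=0$. The maximum over $u$ is attained for every $x$, with $G(x)=e^{x-1}$ for $x\le1$ and $G(x)=x$ for $x\ge1$. Hence $\mathrm{val}(\text{DR-P})=\inf_xG(x)=0$. On the other hand, $\inf_xg(x;u)$ is $-\infty$ for $u>0$ and $-1$ for $u=0$, so $\mathrm{val}(\text{OD-P})=-1$. □
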